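# Decoupled Kalman Filtering for Multitarget State Estimation with Time-Varying Sensor Bias: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study linear Gaussian estimation of $N$ targets whose measurements share a $B$-dimensional sensor bias, with known data association. For a constant bias, Yi, Wan and Li decoupled the augmented state Kalman filter (ASKF) exactly, at a cost linear in $N$. They left time-varying biases open. We treat an arbitrary Gauss–Markov bias. Assume their initial condition. Assume also that each target, taken without bias, has a nonsingular filter covariance that is recovered within a factor $\kappa\ge2$ from each successive window of at most $\tau$ scans. We construct a decoupled filter whose root mean square deviation from the ASKF is at most $\varepsilon$ standard deviations, in every direction and at every scan. Its branches share a vector of dimension at most
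$$r=B\tau\left[\frac{\ln(1/\varepsilon)}{\ln(\kappa/(\kappa-1))}+O_\kappa(1)\right],$$
and a scan costs $O(Nr^2+r^3)$ operations. This dimension is independent of $N$, of the elapsed time, and of the bias dynamics. In the worst case no linear filter can use a smaller one, apart from the $O_\kappa(1)$ term. We also give matching bounds that account for the weight of individual scans. Finally, for a drifting bias, an exactly equivalent recursive filter built from algebraic operations and comparisons needs storage quadratic in $N$ in the worst case.

## I. INTRODUCTION

A bias in one sensor enters the measurements of every target that the sensor observes. It therefore correlates tracks that would otherwise be independent. The ASKF handles these correlations optimally by estimating all targets and biases in one vector, but its standard implementation needs $O(N^3)$ operations per scan and $O(N^2)$ storage. A tracker with one branch per target is much cheaper and easier to maintain. This paper asks how closely such a tracker can follow the ASKF when the biases drift, as clock offsets and alignment errors do.

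The separation of state and bias estimation goes back to Friedland [2]. For a random bias, the conventional two-stage filter is optimal under an algebraic constraint [3], which Hsieh and Chen removed [4]. These methods separate the bias from the stacked target state. When the bias drifts, they do not separate the targets from each other. Approximate decouplings were studied in [5], and a joint tracking and registration algorithm of linear cost, based on Givens rotations, was given in [6].

The closest work is that of Yi, Wan and Li [1]. They run one branch per target, fuse the bias estimates, and feed the result back. Their main theorem states that this scheme reproduces the ASKF if the bias is constant and the targets are initially independent given the bias. They observe that it becomes an approximation for time-varying biases, and name that case as future work.

For the related model with a common random input, Pogorelyuk, Rowley and Kasdin [7] obtain linear cost by discarding cross-covariances. Their guarantees are perturbative, and their filter is not guaranteed to be stable. Other filters keep a covariance of low rank, or a low-rank correction to a simple matrix [8]–[10]. To our knowledge, none of these works gives a prescribed relative accuracy for drifting sensor biases uniformly in $N$ and in time, or determines how much the branches must share to achieve it.

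We answer both questions under a condition on the individual targets only. Theorem 1 contains the equivalence of [1] and extends it, to any prescribed accuracy, to every Gauss–Markov bias. It also allows additional initial correlation, at a price equal to its rank. Theorem 2 gives a matching lower bound, and shows that exact equivalence cannot in general be kept with linear storage.

Two ingredients of the filter are borrowed. Conditioning the targets on a shared vector is the idea of [1], [2]. The rule that limits the size of this vector is the Frequent Directions shrinkage of [11], [12], applied in a metric set by the single-target filters. Our contribution is its analysis through the Riccati recursion, together with the lower bounds.

Section II states the problem and Section III gives the filter. Section IV proves its accuracy, Section V proves the lower bounds, and Section VI concludes.

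## II. PROBLEM STATEMENT

### A. Notations

| Symbol | Meaning |
|---|---|
| $x_n,\ b,\ z_n$ | state of target $n$, bias, and measurement of target $n$, of dimensions $S,B,M$ |
| $x_t,\ z,\ x$ | stacked target states, stacked measurements, and $[x_t^T,b^T]^T$ |
| $\hat x^*,\ P^*$ | estimate and covariance of the ASKF |
| $\hat x,\ P$ | estimate and reported covariance of the proposed filter |
| $D_n,\ D$ | bias-free covariance of target $n$, and $\mathrm{blkdiag}\{D_1,\dots,D_N\}$ |
| $I,\ O$ | identity and zero matrices |
| $\preceq,\ \lVert\cdot\rVert$ | positive semidefinite order and spectral norm |
| $O_\kappa,\ \Theta_\kappa$ | orders whose constants depend only on $\kappa$ |

### B. System Model

For scans $k\ge1$ and targets $n=1,\dots,N$, let

$$x_n(k)=F_n(k)x_n(k-1)+v_n(k),\tag{1}$$
$$b(k)=F_b(k)b(k-1)+\Gamma(k)u(k),\tag{2}$$
$$z_n(k)=H_n(k)x_n(k)+C_n(k)b(k)+w_n(k).\tag{3}$$

The noises $v_n(k)$, $u(k)$ and $w_n(k)$ are zero-mean Gaussian, with covariances $Q_n(k)\succeq O$, $I_q$ and $R_n(k)\succ O$, where $q\le B$. They are mutually independent and independent of the Gaussian initial state. The constant bias of [1] is the case $F_b=I$, $q=0$. We write $H$ and $R$ for the block diagonal matrices of the $H_n$ and $R_n$, and $C$ for the stack of the $C_n$.

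The initial covariance is given as

$$P(0)=\mathrm{blkdiag}\{D(0),O\}+U_0U_0^T,\tag{4}$$

where $D_n(0)\succeq O$ and $U_0$ has $r_0$ columns. Every covariance has this form for some $r_0$. The initial condition of [1] says that distinct targets are independent given $b(0)$. It gives $r_0=B$, with $D_n(0)=\mathrm{Cov}(x_n(0)\mid b(0))$.

The *bias-free model* is (1), (3) with $b=0$. Let $\mathcal R_k$ be its Riccati map, which takes the covariance of $x_t$ after scan $k-1$ to that after scan $k$. Put $D(k)=\mathcal R_k(D(k-1))$. This matrix is block diagonal.

Divide the scans into finite windows $W_i=\{k_{i-1}+1,\dots,k_i\}$, with $k_0=0$, each of at most $\tau$ scans. We allow $\tau=\infty$. Let $\mathcal R_{W_i}$ be the composition of the maps in $W_i$. We use two conditions, both of which can be checked target by target.

**(A1)** All $D(k)$ are nonsingular, and for some $\kappa\ge2$,
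$$\mathcal R_{W_i}(tI)\preceq\kappa D(k_i)\qquad\text{for all } i\ge1,\ t>0.$$

In words, a bias-free filter that forgets everything at the start of a window is within a factor $\kappa$ of optimal at its end. Throughout, $\rho=1-1/\kappa$, so $\rho\ge1/2$.

**(A2)** There are numbers $\eta(k)\ge0$ and $g>0$, with $\sum_{k\in W_i}\eta(k)\le g$ for all $i$, such that
$$H_n(k)D_n(k)H_n(k)^T\preceq\eta(k)R_n(k),\qquad H_n(k)D_n^{(t)}(k)H_n(k)^T\preceq\eta(k)R_n(k)$$
for all $n$, $k\in W_i$ and $t>0$. Here $D_n^{(t)}(k)$ is the bias-free covariance of $x_n(k)$ given all measurements of $W_i$, when $x_n(k_{i-1})$ has prior covariance $tI$.

For finite $\tau$, (A2) is no restriction. It always holds with $\eta\equiv1$ and $g=\tau$, since $z_n(k)$ itself estimates $H_nx_n(k)$ with error covariance $R_n$. A smaller $g$ records that no single scan carries much weight.

### C. Augmented State Kalman Filter

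The ASKF is the Kalman filter for $x$ under (1)–(4). It computes $\hat x^*(k)=E[x(k)\mid z(1),\dots,z(k)]$ and $P^*(k)=\mathcal K_k(P^*(k-1))$, where $\mathcal K_k$ is the Riccati map of the full model.

We call a filter *$\varepsilon$-equivalent* to the ASKF if, for every $k$,

$$E\big[(\hat x(k)-\hat x^*(k))(\hat x(k)-\hat x^*(k))^T\big]\preceq\varepsilon^2P^*(k).\tag{5}$$

By the orthogonality principle, its actual mean square error matrix is then at most $(1+\varepsilon^2)P^*(k)$. Exact equivalence is the case $\varepsilon=0$.

A filter is *linear* if its estimates are affine in the measurements, with deterministic coefficients. Its *fusion dimension* at scan $k$ is the least $r$ for which the coefficient of $z(k)$ in $\hat x_t(k)$ is a block diagonal matrix, with one block per target, plus a matrix of rank $r$. Thus a branch may use its own new measurement, $r$ shared linear combinations of all new measurements, and the whole past. The filter of [1] has fusion dimension at most $B$.

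## III. PROPOSED DECOUPLED KALMAN FILTERING

### A. Algorithm Description

The filter represents its covariance as

$$P=\mathrm{blkdiag}\{D,O\}+UU^T,\qquad U=[A_1^T,\dots,A_N^T,A_b^T]^T.\tag{6}$$

Branch $n$ holds $\hat x_n,D_n,A_n$, and the fusion center holds $\hat b,A_b$. The filter starts from the prior mean and (4). Its only parameter is an integer $m>r_0$. Each scan runs four modules, in which time indices are omitted and bars denote predictions.

1) Single-target processing

The center predicts $\bar b=F_b\hat b$ and $\bar A_b=[F_bA_b,\ \Gamma]$. Branch $n$ computes

$$\bar x_n=F_n\hat x_n,\qquad \bar A_n=[F_nA_n,\ O_{S\times q}],\qquad \bar D_n=F_nD_nF_n^T+Q_n,$$
$$\nu_n=z_n-H_n\bar x_n-C_n\bar b,\qquad Y_n=H_n\bar A_n+C_n\bar A_b,$$
$$\Sigma_n=H_n\bar D_nH_n^T+R_n,\qquad K_n=\bar D_nH_n^T\Sigma_n^{-1}.$$

2) Information fusion

$$\Omega=I+\sum_nY_n^T\Sigma_n^{-1}Y_n,\qquad \hat s=\Omega^{-1}\sum_nY_n^T\Sigma_n^{-1}\nu_n.\tag{7}$$

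3) Feedback

$$\hat x_n=\bar x_n+K_n\nu_n+(\bar A_n-K_nY_n)\hat s,\qquad \hat b=\bar b+\bar A_b\hat s,\tag{8}$$
$$D_n=(I-K_nH_n)\bar D_n,\qquad A_n=(\bar A_n-K_nY_n)\Omega^{-1/2},\qquad A_b=\bar A_b\Omega^{-1/2}.\tag{9}$$

4) Compression

If $U$ has fewer than $m$ columns, set $\delta(k)=0$ and do nothing. Otherwise choose an orthogonal matrix $[Z_1,Z_0]$ such that the columns $\zeta_1,\zeta_2,\dots$ of $Z_0$ span $\ker A_b$ and

$$Z_0^T\Big(\sum_nA_n^TD_n^{-1}A_n\Big)Z_0=\mathrm{diag}\{c_1,c_2,\dots\},\qquad c_1\ge c_2\ge\cdots.$$

Set $\delta(k)=c_m$, or $\delta(k)=0$ if there is no $m$th eigenvalue. The new $U$ consists of $UZ_1$ and the columns $\sqrt{1-\delta(k)/c_l}\,U\zeta_l$ for which $c_l>\delta(k)$.

The vectors $U\zeta_l$ have zero bias part. After multiplication by $D^{-1/2}$, their target parts are orthogonal, with squared lengths $c_l$. Compression lowers these squared lengths by $\min\{c_l,\delta(k)\}$. It therefore subtracts from $P$ a matrix $E(k)=\mathrm{blkdiag}\{E_t(k),O\}$, which vanishes if $\delta(k)=0$. If $\delta(k)>0$, then

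$$\delta(k)\Pi\preceq D(k)^{-1/2}E_t(k)D(k)^{-1/2}\preceq\delta(k)I\tag{10}$$

for an orthogonal projector $\Pi$ of rank $m$. The matrices $D_n$ are not altered, so they are the bias-free covariances of Section II-B.

### B. Computational Complexity

Since $Z_1$ has at most $B$ columns, $U$ ends every scan with at most $m-1+B$ columns. Hence $\hat s$ has at most

$$r=m-1+B+q\tag{11}$$

entries, and by (8) the fusion dimension is at most $r$. Table I gives the resulting costs. As usual, a symmetric eigendecomposition of order $r$ is counted as $O(r^3)$ operations.

TABLE I. Cost per scan for fixed $S$ and $M$

| Processing step | Operations | Storage |
|---|---|---|
| Prediction and single-target processing | $O(NBr+B^2r)$ | $O(Nr+r^2)$ |
| Fusion, feedback and compression | $O(Nr^2+r^3)$ | $O(Nr+r^2)$ |
| Standard ASKF, for comparison | $O((N+B)^3)$ | $O((N+B)^2)$ |

## IV. PROOF OF $\varepsilon$-EQUIVALENCE BETWEEN THE PROPOSED FILTER AND THE ASKF

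### A. Lemmas and Main Theorem

The first lemma is the standard conditioning argument.

*Lemma 1*: Modules 1)–3) perform one exact ASKF step on the estimate $\hat x$ and the covariance (6).

Proof: The predicted distribution is that of $x_n=\bar x_n+\bar A_ns+e_n$ and $b=\bar b+\bar A_bs$, where $s\sim\mathcal N(0,I)$ and $e_n\sim\mathcal N(0,\bar D_n)$ are independent. Given $s$, the $\nu_n$ are independent with laws $\mathcal N(Y_ns,\Sigma_n)$. The posterior of $s$ is thus $\mathcal N(\hat s,\Omega^{-1})$. Given $s$ and the measurements, the $e_n$ are independent, with means $K_n(\nu_n-Y_ns)$ and covariances $(I-K_nH_n)\bar D_n$. Substitution gives (8) and (9). ∎

All error therefore comes from compression. The next lemma shows that this error does not accumulate from window to window, even if the full model is unstable or unobservable.

*Lemma 2*: Assume (A1) and $0<\varepsilon\le1/2$. If

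$$\sum_{k\in W_i}\delta(k)\le\frac{\varepsilon}{4\kappa}\qquad\text{for all } i,\tag{12}$$

then (5) holds and $(1-\varepsilon)P^*(k)\preceq P(k)\preceq P^*(k)$ for all $k$.

Proof: Keep fixed the deterministic matrices $E(k)$ produced by the filter, and consider

$$P_\theta(k)=\mathcal K_k(P_\theta(k-1))-\theta E(k),\qquad P_\theta(0)=P(0).$$

Then $P_0=P^*$, and $P_1=P$ by Lemma 1.

1) We first show that $P_{1/\varepsilon}(k)\succeq O$ for all $k$. Suppose that

$$P_{1/\varepsilon}(k_{i-1})\succeq\mathrm{blkdiag}\{D(k_{i-1})/2,\ O\},\tag{13}$$

which is true for $i=1$. On $W_i$, define

$$T(k)=\mathcal R_k(T(k-1)),\quad T(k_{i-1})=\tfrac12D(k_{i-1}),\qquad a(k)=1-\frac2\varepsilon\sum_{j=k_{i-1}+1}^{k}\delta(j).$$

By (12), $(1+\rho)/2\le a(k)\le1$. By (23) in Appendix A, $T(k)\succeq D(k)/2$.

The map $\mathcal K_k$ is monotone. Also $\mathcal K_k(\mathrm{blkdiag}\{X,O\})\succeq\mathrm{blkdiag}\{\mathcal R_k(X),O\}$, because revealing $b(k)$ can only reduce the covariance. By (10) and (23),

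$$\mathcal R_k\big(a(k-1)T(k-1)\big)-\frac{E_t(k)}\varepsilon\succeq a(k-1)T(k)-\frac{2\delta(k)}\varepsilon T(k)=a(k)T(k).$$

Induction gives $P_{1/\varepsilon}(k)\succeq\mathrm{blkdiag}\{a(k)T(k),O\}$ on $W_i$. By (25), $T(k_i)\succeq D(k_i)/(1+\rho)$. So (13) holds again at $k_i$, and the claim follows.

2) We next interpret the filter as the exact estimator for a nearby joint distribution. Define $G_\theta(k)$ by the recursion that propagates the joint covariance of $(z(1),\dots,z(k),x(k))$ under (1)–(3), except that $\theta E(j)$ is subtracted from the state block after each scan $j$. Each subtracted term is propagated by congruences. Hence

$$G_\theta(k)=G_0(k)-\theta G'(k),\qquad G'(k)\succeq O,$$

where $G_0(k)$ is the true joint covariance.

Let $\theta\in\{0,1,1/\varepsilon\}$. We claim that $G_\theta(k)\succeq O$, that its measurement block is nonsingular, and that the Schur complement of this block is $P_\theta(k)$. We also claim that the regression of $x(k)$ on the measurements is the Kalman recursion with gains computed from $P_\theta$.

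Indeed, if this holds at $k-1$, then $G_\theta(k-1)$ is a Gaussian covariance, and the next scan is an ordinary Kalman step with $R\succ O$. Subtracting $\theta E(k)$ changes only the state block. It leaves the regression unchanged and lowers the Schur complement to $P_\theta(k)$. Since $P_\theta(k)\succeq O$, we get $G_\theta(k)\succeq O$.

Taking $\theta=1/\varepsilon$ and omitting $k$, we obtain

$$O\preceq G'\preceq\varepsilon G_0,\qquad (1-\varepsilon)G_0\preceq G_1\preceq G_0.\tag{14}$$

Schur complements are monotone and homogeneous, so $(1-\varepsilon)P^*\preceq P\preceq P^*$.

3) Finally we compare the estimates, by an argument of Kantorovich type. We may subtract the prior mean trajectory from all variables. Fix a vector $c$. Let $y$ and $y^*$ be the coefficient vectors of $c^T(x-\hat x)$ and $c^T(x-\hat x^*)$ as linear functions of $(z(1),\dots,z(k),x(k))$.

The difference $d=y-y^*$ involves only the measurements. Orthogonality in the two distributions gives $d^TG_1y=0$ and $d^TG_0y^*=0$. Write $|d|^2=d^TG_0d$. By (14),

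$$(1-\varepsilon)|d|^2\le d^TG_1d=-d^TG_1y^*=d^T\Big(G'-\frac\varepsilon2G_0\Big)y^*\le\frac\varepsilon2|d|\,|y^*|.$$

Thus $|d|\le\varepsilon|y^*|$. Since $|d|^2=E[(c^T(\hat x-\hat x^*))^2]$ and $|y^*|^2=c^TP^*c$, this is (5). ∎

It remains to bound the total shrinkage in a window. If $\tau=\infty$, only $L=0$ is used below, with $\tau L=0$.

*Lemma 3*: Assume (A1) and (A2). Let $L\ge0$ be an integer and put $h=2\kappa Bg\rho^L$. Then, for every $i$,

$$(m-r_0-B\tau L-2h)\sum_{k\in W_i}\delta(k)\le h.\tag{15}$$

The proof is given in Appendix B.

**Theorem 1**: Consider the model (1)–(4).

(i) The proposed filter coincides with the ASKF at every scan $k$ with $r_0+qk<m$. In particular, if $q=0$, it is exactly equivalent at all times, with fusion dimension at most $r_0$.

(ii) Assume (A1), (A2) and $0<\varepsilon\le1/2$, and let

$$m\ \ge\ r_0+B\min_{L=0,1,2,\dots}\Big\{\tau L+\frac{9\kappa^2g\rho^L}{\varepsilon}\Big\}.\tag{16}$$

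Then, for every $N$ and all sequences $F_b(k)$, $\Gamma(k)$, $C_n(k)$, the filter is $\varepsilon$-equivalent to the ASKF. At every scan, its fusion dimension is less than $m+2B$ and $(1-\varepsilon)P^*(k)\preceq P(k)\preceq P^*(k)$.

Proof: In case (i), $U$ has $r_0+qk<m$ columns. Compression has not been applied, and Lemma 1 gives the result.

In case (ii), take the minimizing $L$. Since $\kappa/\varepsilon\ge4$,

$$m-r_0-B\tau L-2h\ge\Big(\frac{9\kappa}{2\varepsilon}-2\Big)h\ge\frac{4\kappa h}{\varepsilon}.$$

Lemma 3 now gives (12). Lemma 2 and (11) complete the proof. ∎

### B. Discussions

The equivalence of [1] is the case $F_b=I$, $q=0$, $r_0=B$ of part (i). That part is a routine extension, and the new content is part (ii). There the bias may be unstable or unobservable, its drift may be large, and $C_n(k)$ may vary arbitrarily. The targets need not share a model.

Condition (A1) holds whenever $D_n(k)\succeq\alpha_1I$ and one window reduces any prior covariance to at most $\alpha_2I$. One then takes $\kappa=\max\{2,\alpha_2/\alpha_1\}$. These are the classical bounds associated with uniform complete controllability and observability [13], here required of single targets. With $g=\tau$ and fixed $B,\tau,\kappa,r_0$, the cost per scan is $O(N\ln^2(1/\varepsilon)+\ln^3(1/\varepsilon))$.

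Process noise is not necessary. Take stationary targets, with $F_n=I$ and $Q_n=O$, and suppose that
$$aI\preceq H_n^TR_n^{-1}H_n\preceq a'I,\qquad D_n(0)\succeq I/a',\qquad a>0.$$
Let $k_i=2^i-1$. Both covariances in (A2) are then at most $I/(2^{i-1}a)$ on $W_i$, while $D_n(k_i)\succeq I/(2^ia')$. So the conditions hold with $\kappa=2a'/a$, $g=a'/a$ and $\tau=\infty$. For fixed $a'/a$, a fusion dimension of $r_0+O(B/\varepsilon)$ suffices for all time, although these filters have no finite forgetting time.

A missed detection corresponds to zero rows in $H_n$ and $C_n$. Replacing a track by an independent new one corresponds to $F_n(k)=O$. Both are covered as long as the two conditions hold.

## V. LOWER BOUNDS

The lower bounds hold for every time-invariant bias model with nondegenerate drift, including the random walk.

**Theorem 2**: Fix $S=M\ge1$, $B\ge1$, $\kappa\ge2$, and constant $F_b,\Gamma$ with $\Gamma\Gamma^T\succ O$.

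(i) Let $1\le g\le\tau$ and $L\ge1$ be integers, and let $N\ge2gB\tau L$. There is a model with $r_0=B$, satisfying (A1) and (A2), for which the following holds. If

$$0\le\varepsilon\le\frac{g\rho^L}{8\kappa^2\tau},\tag{17}$$

then every $\varepsilon$-equivalent linear filter has fusion dimension at least $B\tau L$ at scan $\tau L+1$.

(ii) Let $NS\ge2B$. Consider a recursive algorithm that receives the model matrices and measurements scan by scan, and whose stored numbers are semialgebraic functions of its inputs. Suppose that it returns the ASKF estimate for all measurements and all models with $r_0=B$ that satisfy (A1) and (A2) with $\tau=g=1$. Then at some scan it stores at least $(NS)^2/4-B^2$ numbers.

The semialgebraic requirement covers any bounded number of arithmetic operations, root extractions and comparisons.

Proof:

1) *The models.* Choose $f$ with $1\le f^2\le1/\rho$, and define $\sigma^2\ge0$ by $f^2+\kappa\sigma^2=1/\rho$. The first $L$ windows have $\tau$ scans, and later windows have one scan. On entering a window, $F_n=fI$ and $Q_n=\sigma^2I$. At the other scans, $F_n=I$ and $Q_n=O$. Take $R_n=I$ and $D_n(0)=I/\kappa$. The targets and the bias are initially independent, with zero means.

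Divide the targets into $g$ groups of nearly equal size. In each of the first $L$ windows, the scans observe the groups in cyclic order. Let $1/\omega_k$ be the number of scans of the window that observe the same group as scan $k$. Then $\omega_k\ge g/(2\tau)$, and the $\omega_k$ sum to $g$ over a window. Put $H_n(k)=\sqrt{\omega_k}\,I$ for the observed group and $H_n(k)=O$ for the others.

For these scans, put $C(k)=\alpha V_k$. Here $V_k$ is supported on the rows of the observed group, and $V=[V_1,\dots,V_{\tau L}]$ has $\ell=B\tau L$ orthonormal columns. Since $\Gamma\Gamma^T\succ O$, we can choose $\alpha$ so that the covariance of $\alpha(b(1),\dots,b(\tau L))$ is at least $I$. From scan $k_*=\tau L+1$ on, put $H=I$ and $C=O$.

In every window the state is constant and $\sum_kH(k)^TH(k)=I$. Without bias, the information on each scalar coordinate therefore evolves from window to window by

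$$\varphi(J)=1+\frac{J}{f^2+\sigma^2J}.$$

This map is increasing and concave, with $\varphi\ge1$, $\varphi(\kappa)=\kappa$ and $\varphi'(\kappa)=f^2\rho^2=:\beta<1$. Hence $D(k_i)=I/\kappa$ and (A1) holds. The predicted variance at the start of a window is $1/(\kappa-1)\le1$, so both covariances in (A2) are at most $I$. Thus (A2) holds with $\eta(k)=\omega_k$ before $k_*$ and $\eta(k)=1$ from $k_*$ on.

2) *The ASKF covariance.* Let $P_t^*$ be the target block of $P^*(k_*)$. We claim that

$$P_t^*=I/\kappa+V\Lambda V^T,\qquad \Lambda\succ\frac{g\beta^L}{4\kappa^2\tau}I.\tag{18}$$

The posterior covariance is determined by the prior and by the quadratic part of the log-likelihood. For one of the first $L$ windows, with state $x_t$, this part is $-1/2$ times

$$x_t^Tx_t+\sum_k\big(2\alpha\sqrt{\omega_k}\,x_t^TV_kb(k)+\alpha^2b(k)^Tb(k)\big).$$

Use an orthonormal basis that begins with the columns of $V$. The target prior is isotropic, so the last $NS-\ell$ coordinates are uncoupled from everything else and follow the bias-free recursion. This gives the form in (18).

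To bound $\Lambda$, write the sequence $\alpha b(k)$, $k<k_*$, as unit white noise plus an independent Gaussian sequence, and reveal the latter. This can only reduce $P_t^*$. The effective noise covariance at scan $k$ becomes $I+V_kV_k^T$, with inverse $I-V_kV_k^T/2$. All coordinates in the chosen basis now decouple.

A column of $V_k$ has information $\kappa-\omega_k/2$ at the end of the window containing $k$. At most $L$ further windows lead to $k_*$, and concavity gives $\kappa-\varphi(J)\ge\beta(\kappa-J)$. The final variance of this coordinate is therefore at least

$$\frac1{\kappa-\beta^L\omega_k/2}>\frac1\kappa+\frac{\beta^L\omega_k}{2\kappa^2},$$

which proves (18).

3) *Part (i).* Take $f^2=1/\rho$, so that $\beta=\rho$. Split each group into two parts of at least $\ell$ targets. Let column $j$ of $V$ be $(e_{a_j}+e_{a'_j})/\sqrt2$, where the $e$'s are coordinate vectors. The coordinates $a_j$ and $a'_j$ lie in the first and second parts of the relevant group, and all $2\ell$ of them are distinct. The submatrix of $P_t^*$ with rows $(a_j)$ and columns $(a'_j)$ is then $\Lambda/2$.

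At scan $k_*$ we have $H=R=I$ and $C=O$, so the ASKF target gain is $P_t^*$. Let $K$ be the coefficient of $z(k_*)$ in the target estimate of an $\varepsilon$-equivalent linear filter. Then

$$\hat x_t-\hat x_t^*=(K-P_t^*)\nu+\text{a function of earlier measurements},$$

where $\nu$ is the ASKF innovation. It has zero mean, is independent of the earlier measurements, and has covariance at least $I$. By (5),

$$(K-P_t^*)(K-P_t^*)^T\preceq\varepsilon^2P_t^*\preceq\varepsilon^2I.$$

So the submatrix of $K$ with rows $(a_j)$ and columns $(a'_j)$ is within $\varepsilon$ of $\Lambda/2$ in spectral norm. By (17) and (18), it is nonsingular. Its rows and columns belong to disjoint sets of targets, so a block diagonal matrix contributes nothing to it. The fusion dimension is therefore at least $\ell$.

4) *Part (ii).* Take $\tau=g=1$, $f=1$ and $L=\lfloor NS/(2B)\rfloor$. For $Z\in\mathbb R^{(NS-\ell)\times\ell}$, put

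$$V=\begin{bmatrix}I\\ Z\end{bmatrix}(I+Z^TZ)^{-1/2}.$$

Feed the algorithm this model with zero measurements for $L$ scans. The later model matrices do not depend on $Z$, and the next target estimate must be $P_t^*z(k_*)$ for every $z(k_*)$. So the stored numbers determine $P_t^*$. By (18) they determine the range of $V$, and hence $Z$.

An injective semialgebraic map preserves dimension [14, Theorem 2.8.8]. At least $\ell(NS-\ell)\ge(NS)^2/4-B^2$ numbers are thus stored. ∎

The choice $f^2=1/\rho$ is needed only for the sharp constant. With $f=1$, the targets are random walks, and the same proof gives part (i) with $\rho^{2L}$ in (17).

We now combine the two theorems. Let $r^*(\varepsilon)$ be the least $r$ such that every model with bias dimension $B$ and $r_0=B$, satisfying (A1) and (A2), has an $\varepsilon$-equivalent linear filter of fusion dimension at most $r$ at all scans.

*Corollary*: For $\kappa\ge2$, integers $1\le g\le\tau<\infty$, and $0<\varepsilon\le1/(16\kappa^2)$,

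$$r^*(\varepsilon)=\Theta_\kappa\Big(B\tau\ln\Big(1+\frac g{\tau\varepsilon}\Big)\Big).\tag{19}$$

If also $\tau\varepsilon\le g$, then

$$r^*(\varepsilon)=B\tau\left[\frac{\ln(g/(\tau\varepsilon))}{\ln(1/\rho)}+O_\kappa(1)\right].\tag{20}$$

The proposed filter attains both upper bounds.

Proof: Put $y=g/(\tau\varepsilon)$. Theorems 1 and 2 and (11) give

$$B\tau\Big\lfloor\frac{\ln(y/(8\kappa^2))}{\ln(1/\rho)}\Big\rfloor\le r^*(\varepsilon)\le3B+B\tau\min_{L\ge0}\{L+9\kappa^2y\rho^L\}.\tag{21}$$

For $y\ge1$, the choice $L=\lceil\ln y/\ln(1/\rho)\rceil$ proves (20). For $y\ge8\kappa^2/\rho$, the floor is at least one, and (19) follows too.

For $y<8\kappa^2/\rho$, (19) asserts that $r^*=\Theta_\kappa(Bg/\varepsilon)$. The upper bound is (21) with $L=0$. For the lower bound, put $\tau'=\lfloor g\rho/(8\kappa^2\varepsilon)\rfloor$, so that $g\le\tau'\le\tau$. Theorem 2(i), with window length $\tau'$ and $L=1$, gives $r^*\ge B\tau'$. ∎

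## VI. CONCLUSIONS

A drifting sensor bias rules out, in general, exact recursive filtering with linear storage. It does not rule out decoupling to any prescribed accuracy. Under single-target conditions and an initial correlation of bounded rank, the proposed filter follows the ASKF for all time and for every Gauss–Markov bias, at a cost linear in the number of targets. Its worst-case fusion dimension has the optimal order, and the optimal leading constant as $\varepsilon\to0$.

The analysis concerns linear models, known association and exact arithmetic, and no experiments are reported. Nonlinear measurements, rounding errors and the best possible operation count per target remain open.

## APPENDIX A. PROPERTIES OF THE BIAS-FREE RICCATI MAP

Contraction properties of Riccati maps are classical [15]. We derive the forms needed here.

Let $\mathcal I$ be a single scan or a window. Write $D$ and $D^+$ for the bias-free covariances before and after it. Let $\xi$ stack the target state before $\mathcal I$ and the whitened process noises in $\mathcal I$. Write the final state as $\Phi\xi$, and write $R(k)^{-1/2}H(k)x_t(k)=\Xi_k\xi$. For $X\succ O$,

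$$\mathcal R_{\mathcal I}(X)=\Phi J(X)^{-1}\Phi^T,\qquad J(X)=\mathrm{blkdiag}\{X^{-1},I\}+\sum_{k\in\mathcal I}\Xi_k^T\Xi_k.\tag{22}$$

The matrix $\Phi$ has full row rank because $D^+\succ O$.

By (22), $\mathcal R_{\mathcal I}$ is monotone. It does not increase the rank of a difference, since inversion preserves that rank. Also $J(aX)\preceq J(X)/a$ for $0<a\le1$, so

$$\mathcal R_{\mathcal I}(aX)\succeq a\mathcal R_{\mathcal I}(X).\tag{23}$$

In particular, $\mathcal R_{\mathcal I}(tD)\preceq tD^+$ for $t\ge1$.

Now let $\mathcal I$ be a window, and fix $c\ne0$. The function

$$p(s)=\frac1{c^T\mathcal R_{\mathcal I}(D/s)c}=\min\{y^TJ(D/s)y:\ c^T\Phi y=1\},\qquad s>0,$$

is a minimum of affine functions, and hence concave. By (A1) and monotonicity, $p(0+)\ge(1-\rho)p(1)$. Concavity then gives $p(s)\ge(1-\rho+\rho s)p(1)$ for $s\le1$, and the reverse inequality for $s\ge1$. Taking $s=1/t$ and $s=2$, we obtain

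$$\mathcal R_{\mathcal I}(tD)\preceq\frac{D^+}{1-\rho+\rho/t}\qquad(t\ge1),\tag{24}$$

$$\mathcal R_{\mathcal I}(D/2)\succeq\frac{D^+}{1+\rho}.\tag{25}$$

## APPENDIX B. PROOF OF LEMMA 3

Let $X\succeq D$ be a target covariance, where $D$ is the bias-free covariance at the same time. Define

$$\Delta(X)=I-D^{1/2}X^{-1}D^{1/2},\qquad \Psi_j(X)=\sum_{l>j}d_l(X),$$

where $d_1(X)\ge d_2(X)\ge\cdots$ are the eigenvalues of $\Delta(X)$. They lie in $[0,1)$ and measure the fractions of information lost relative to the bias-free filter. Each $\Psi_j$ is monotone in $X$. We follow these tail sums through the filter, in the spirit of the accounting in [12].

Let $\Pi_k$ be the orthogonal projector onto the range of $R(k)^{-1/2}C(k)$. Its rank is at most $B$. The reduced measurement $(I-\Pi_k)R(k)^{-1/2}z(k)$ contains no bias. Let $\mathcal R'_{\mathcal I}$ be the Riccati map that uses only the reduced measurements. It is given by (22) with $J$ replaced by

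$$J'=J-\sum_{k\in\mathcal I}\Xi_k^T\Pi_k\Xi_k.$$

Let $X^-(k)$ and $X(k)$ be the target blocks of $P$ before and after compression. Discarding measurements increases the covariance, so Lemma 1 and (6) give

$$D(k)\preceq X(k)\preceq X^-(k)\preceq\mathcal R'_k(X(k-1)).\tag{26}$$

By monotonicity, also $X(k_i)\preceq\mathcal R'_{W_i}(X(k_{i-1}))$.

1) First, we bound the effect of filtering.

Put $\rho_{\mathcal I}=1$ when $\mathcal I$ is treated as a single scan, and $\rho_{\mathcal I}=\rho$ for a window. We show that, for $X\succeq D$,

$$\Psi_j(\mathcal R'_{\mathcal I}(X))\le\rho_{\mathcal I}\Psi_j(X)+B\sum_{k\in\mathcal I}\eta(k),\tag{27}$$

$$\Psi_{j+B|\mathcal I|}(\mathcal R'_{\mathcal I}(X))\le\rho_{\mathcal I}\Psi_j(X).\tag{28}$$

Let $t=1/(1-d_l(X))$. Then $X$ is at most $tD$ plus a positive semidefinite matrix of rank less than $l$. By Appendix A, $\mathcal R_{\mathcal I}(X)$ is at most $\mathcal R_{\mathcal I}(tD)$ plus a matrix of rank less than $l$. The min–max principle, with (23) or (24), gives

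$$d_l(\mathcal R_{\mathcal I}(X))\le\rho_{\mathcal I}(1-1/t)=\rho_{\mathcal I}d_l(X).\tag{29}$$

Next write $\Delta(\mathcal R'_{\mathcal I}(X))=\Delta(\mathcal R_{\mathcal I}(X))+\Upsilon$, where

$$\Upsilon=(D^+)^{1/2}\big[\mathcal R_{\mathcal I}(X)^{-1}-\mathcal R'_{\mathcal I}(X)^{-1}\big](D^+)^{1/2}\succeq O.$$

Its rank is at most that of $J-J'$, and hence at most $B|\mathcal I|$. Weyl's inequality and (29) give (28).

Adding $\Upsilon$ raises each ordered eigenvalue by a nonnegative amount, and these amounts sum to $\mathrm{tr}\,\Upsilon$. So (27) follows once we show that $\mathrm{tr}\,\Upsilon\le B\sum_{k\in\mathcal I}\eta(k)$.

For a single scan, the bracket in $\Upsilon$ equals $H^TR^{-1/2}\Pi_kR^{-1/2}H$. The first inequality of (A2) gives the trace bound.

For a window, $X\preceq tI$ for large $t$. The second inequality of (A2) therefore gives $\Xi_kJ^{-1}\Xi_k^T\preceq\eta(k)I$. Let $\mu_1\ge\mu_2\ge\dots\ge1$ be the generalized eigenvalues of $J'^{-1}$ with respect to $J^{-1}$. Then

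$$\sum_l(1-1/\mu_l)=\mathrm{tr}\big(J^{-1}(J-J')\big)=\sum_{k\in\mathcal I}\mathrm{tr}\big(\Pi_k\Xi_kJ^{-1}\Xi_k^T\big)\le B\sum_{k\in\mathcal I}\eta(k).$$

The matrices $\mathcal R'_{\mathcal I}(X)$ and $\mathcal R_{\mathcal I}(X)$ represent the restrictions of the forms $J'^{-1}$ and $J^{-1}$ to the range of $\Phi^T$. By interlacing, their generalized eigenvalues satisfy $1\le\mu'_l\le\mu_l$. Since $D^+\preceq\mathcal R_{\mathcal I}(X)$,

$$\mathrm{tr}\,\Upsilon\le\mathrm{tr}\big(I-\mathcal R_{\mathcal I}(X)\mathcal R'_{\mathcal I}(X)^{-1}\big)=\sum_l(1-1/\mu'_l)\le B\sum_{k\in\mathcal I}\eta(k).$$

This proves (27).

2) Second, we bound the effect of compression.

Write $\psi_j(k)=\Psi_j(X(k))$ and $\psi_j^-(k)=\Psi_j(X^-(k))$. By (26), $\psi_j(k)\le\psi_j^-(k)$. We show that also

$$\psi_j(k)\le\psi_j^-(k)-\delta(k)\big[m-j-2\psi_j^-(k)\big].\tag{30}$$

Assume $\delta=\delta(k)>0$, and change coordinates so that $D(k)=I$. Put $\Delta=I-(X^-)^{-1}$. Operator convexity of the inverse and (10) give

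$$X^{-1}-(X^-)^{-1}\succeq(X^-)^{-1}E_t(X^-)^{-1}\succeq\delta(I-\Delta)\Pi(I-\Delta).$$

Let $\Pi_0$ project onto the eigenvectors of $\Delta$ with indices greater than $j$. It commutes with $\Delta$, and $\mathrm{tr}(\Pi_0\Delta)=\psi_j^-(k)$. Ky Fan's minimum principle gives

$$\psi_j(k)\le\mathrm{tr}\big(\Pi_0(I-X^{-1})\big)\le\psi_j^-(k)-\delta\,\mathrm{tr}\big(\Pi\,\Pi_0(I-\Delta)^2\big).$$

Now $\Pi_0(I-\Delta)^2\succeq\Pi_0-2\Pi_0\Delta$. Moreover, $\mathrm{tr}(\Pi\Pi_0)\ge m-j$ and $\mathrm{tr}(\Pi\Pi_0\Delta)\le\psi_j^-(k)$. This proves (30).

3) Finally, we sum over a window.

By (4), $\psi_j(0)=0$ for $j\ge r_0$. Applying (27) to successive windows gives $\psi_{r_0}(k_i)\le Bg/(1-\rho)=\kappa Bg$. Induction on $L$, using (28), then gives

$$\psi_{r_0+B\tau L}(k_i)\le\kappa Bg\rho^L\qquad(i\ge0,\ L\ge0).\tag{31}$$

Let $L=0$. By (26) and (27), $\psi_{r_0}^-(k)\le\psi_{r_0}(k-1)+B\eta(k)$. Hence $\psi_{r_0}^-(k)\le(\kappa+1)Bg\le h$ throughout $W_i$. Summing (30) with $j=r_0$ yields

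$$0\le\psi_{r_0}(k_i)\le(\kappa+1)Bg-(m-r_0-2h)\sum_{k\in W_i}\delta(k),$$

which implies (15).

Let $L\ge1$. For $k_{i-1}\le k\le k_i$, put

$$j(k)=r_0+B\tau(L-1)+B(k-k_{i-1})\le r_0+B\tau L.$$

By (31) and $\rho\ge1/2$, we have $\psi_{j(k_{i-1})}(k_{i-1})\le\kappa Bg\rho^{L-1}\le h$. By (26) and (28), $\psi^-_{j(k)}(k)\le\psi_{j(k-1)}(k-1)$. All these quantities are therefore at most $h$ on $W_i$. Summing (30) with $j=j(k)$ yields

$$0\le\psi_{j(k_i)}(k_i)\le h-(m-r_0-B\tau L-2h)\sum_{k\in W_i}\delta(k).$$

This is (15). ∎
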